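\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{example}{Example}

\title{A Short Construction of the Transaction Packaging Equilibrium\\ under Poisson Block Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transaction packaging game of Lu, Qi and Chen, a miner picks $k$ out of $m$ unit-size transactions with positive gas prices. She collects a fee only if none of a Poisson number of rival blocks contains the same transaction. Their main theorem states that a symmetric Nash equilibrium exists and can be computed in $O(m\log m)$ operations on real numbers.

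We give a simpler proof. Earlier arguments solve for the equilibrium inclusion probabilities and then round them to a distribution over blocks. We build the distribution directly, by adding probability to the currently best blocks with ties broken uniformly. No transaction ever overtakes another in this process, so every block that has been used is still best at the end. The proof needs no threshold equation, no root search and no rounding lemma.
\end{abstract}

\section{Introduction}

This paper aims to give a short, self-contained proof of the main theorem of \citet{lu2023}. In a high-throughput blockchain, miners fill their blocks in parallel without seeing each other's choices. A transaction loses value to a miner when her rivals are likely to package it too, so miners may have to randomize. For unit-size transactions and a Poisson number of rival blocks, the theorem provides a mixed strategy from which no miner gains by deviating when all the others use it. For a mempool of size $m$, the strategy is found in time $O(m\log m)$.

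The known proof works with the marginal probabilities of the transactions. Its algebra can be shortened, but three separate tasks remain:
\begin{itemize}
\item \textbf{Threshold.} Express the marginals through an unknown threshold, show that some threshold makes them fill the block exactly, and check the equilibrium conditions \citep[Lemmas 3.2 and 3.3, Theorem 3.2]{lu2023}.
\item \textbf{Search.} Compute that threshold exactly, by a binary search among the breakpoints of a piecewise linear function and an interpolation \citep[Appendix B]{lu2023}.
\item \textbf{Rounding.} Show that every feasible vector of marginals comes from a distribution over blocks, and construct one \citep[Lemma 3.1]{lu2023}.
\end{itemize}

We replace these tasks by one greedy loop with one invariant. The loop hands out a unit of probability, always to the blocks that are most valuable given the probability handed out so far. It treats tied transactions equally, and because the number of rivals is Poisson, they stay tied. The invariant is that values can meet but never cross. Hence a best block remains best, which gives the equilibrium. Also, every round but the last enlarges a group of tied transactions, which gives the running time. Probability is placed on blocks from the start, so nothing has to be rounded.

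\subsection{Literature Review}

Two strands of earlier work are relevant: transaction selection games, and algorithms that equalize levels.

The threshold description of the equilibrium goes back to \citet{lewenberg2015}, who allow a miner's expected share of a fee to be a general decreasing function of the marginal probability. \citet{lu2023} give an exact algorithm for the Poisson model; their rounding step is the systematic sampling of \citet{madow1949}. For games with a fixed number of proposers, \citet{muller2026} obtain the marginals from a concave program, and \citet{saraf2026} use linear programming duality and bisection. All these works determine the marginals first. In the Poisson model the marginals are a Euclidean projection onto the capped simplex (see \citealp{wang2015} for this problem), which median finding computes in linear time \citep{pardalos1990}. Our contribution is therefore the simpler proof and not a better time bound.

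Our loop is borrowed from scheduling. It is the level algorithm of \citet{muntz1970} for independent jobs, in which $k$ processors serve the jobs with the most remaining work and tied jobs share processors equally. A growing set of tied targets also drives the ORIGAMI algorithm for security games \citep{kiekintveld2009}. Our output is a mixture of centers of nested faces of a polytope, and \citet{hoeksma2016} use such mixtures to decompose a given point of a scheduling polytope. What we add is the observation that the level algorithm, run on scaled logarithms of the prices for one unit of time, produces a schedule that is itself the equilibrium strategy. We are not aware of an earlier proof along these lines. No result of the cited works is used in the proof.

Section~\ref{sec:model} recalls the game and Section~\ref{sec:solution} contains the whole proof. Section~\ref{sec:discuss} records two by-products, and Section~\ref{sec:conclu} closes with the limits of the method.

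\section{Framework}\label{sec:model}

The game is that of \citet[Section 2]{lu2023}.

\subsection{The Model}

The mempool is $M=\{1,\dots,m\}$. Transaction $t\in M$ has gas price $v(t)>0$ and occupies one unit of capacity. A block holds $k$ transactions, where $1\le k\le m$. Miners choose their blocks independently. A miner who mines a block competes with $\gamma\sim\mathrm{Poisson}(\lambda)$ other blocks, where $\lambda>0$ measures the network latency.\footnote{If $m<k$, packaging everything is optimal. If $\lambda=0$, packaging the $k$ highest bids is optimal.}

\subsection{Strategy Space}

A pure strategy is a block, that is, a set $D\subseteq M$ with $|D|=k$. A mixed strategy $\sigma$ is a distribution over blocks, and its \emph{marginal probabilities} are $p^\sigma(t)=\Pr_{D\sim\sigma}[t\in D]$.

As in the original proof, arithmetic operations, comparisons and logarithms on real numbers take unit time, and a mixed strategy is specified by an exact rule for drawing a block.\footnote{Writing out every block in the support can take quadratic time. Let all prices be equal and $k=m-1$. Suppose an equilibrium used $M\setminus\{s\}$ but not $M\setminus\{t\}$. Then $t$ would have marginal probability $1$ and $s$ a smaller one, so replacing $t$ by $s$ would be profitable by \eqref{eq:utility}. Hence all $m$ blocks, each of size $m-1$, are used.}

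\subsection{Utility}

A miner receives $v(t)$ for each transaction $t$ that lies in her block and in no rival block. If her rivals play $\sigma^*$, they all miss $t$ with probability $\mathrm{E}\big[(1-p^{\sigma^*}(t))^\gamma\big]=e^{-\lambda p^{\sigma^*}(t)}$. Given that she mines a block, her utility from playing $\sigma$ is therefore
\begin{equation}\label{eq:utility}
u(\sigma,\sigma^*)=\mathrm{E}_{D\sim\sigma}\Big[\sum_{t\in D}v(t)\,e^{-\lambda p^{\sigma^*}(t)}\Big].
\end{equation}
We call $v(t)e^{-\lambda p^{\sigma^*}(t)}$ the \emph{value} of $t$ against $\sigma^*$.

\section{Model solution}\label{sec:solution}

\begin{define}[Equilibrium strategy]
A mixed strategy $\sigma^*$ is an \emph{equilibrium strategy} if $u(\sigma,\sigma^*)\le u(\sigma^*,\sigma^*)$ for every mixed strategy $\sigma$.
\end{define}

\begin{theorem}[Main theorem]\label{thm:main}
For every mempool $M$, the game of Section~\ref{sec:model} has an equilibrium strategy, and one can be computed in time $O(|M|\log|M|)$.
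\end{theorem}

This is Theorem 3.1 of \citet{lu2023}. Section~\ref{sec:build} gives the construction and its invariant, and Section~\ref{sec:verify} deduces the theorem.

\subsection{Building the Mixed Strategy}\label{sec:build}

Sort the transactions so that $v(1)\ge\dots\ge v(m)$. A \emph{window} is an interval $\{l+1,\dots,r\}\subseteq M$ that contains $k$. Its \emph{lottery} $\tau_{l,r}$ packages the transactions $1,\dots,l$ together with a uniformly random set of $k-l$ transactions from the window. The marginal probabilities of $\tau_{l,r}$ are
\begin{equation}\label{eq:marginal}
1\ \text{ before the window},\qquad q=\frac{k-l}{r-l}\ \text{ inside it},\qquad 0\ \text{ after it}.
\end{equation}

Algorithm~\ref{alg:window} hands out a total weight of $1$ to such lotteries. At any stage, let $p(t)$ be the weight given so far to blocks that contain $t$, and define the \emph{level} of $t$ as
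\[
h(t)=\frac{\ln v(t)}{\lambda}-p(t).
\]
Starting from the window $\{k\}$, the algorithm adds weight to the current lottery until the window ties in level with a neighbor, which then joins the window. It only has to track the unspent weight $\rho$ and the gaps $g_j$ between consecutive levels. Two infinite gaps keep the window inside $M$.

\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{prices $v(1)\ge\dots\ge v(m)$, block capacity $k$, latency $\lambda$.}
\KwResult{mixed strategy $\sigma^*$, as a list of weighted lotteries.}
$g_j\gets\big(\ln v(j)-\ln v(j+1)\big)/\lambda$ for $0<j<m$;\quad $g_0,g_m\gets\infty$\;
$l\gets k-1$;\quad $r\gets k$;\quad $\rho\gets1$\;
\While{$\rho>0$}{
  $q\gets(k-l)/(r-l)$\;
  $\delta\gets\min\{\rho,\ g_l/(1-q),\ g_r/q\}$, omitting the middle term if $q=1$\;
  give weight $\delta$ to $\tau_{l,r}$, by appending $(\delta,l,r)$ to the list\;
  $\rho\gets\rho-\delta$;\quad $g_l\gets g_l-(1-q)\delta$;\quad $g_r\gets g_r-q\delta$\;
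  \lIf{$g_l=0$}{$l\gets l-1$}
  \lIf{$g_r=0$}{$r\gets r+1$}
}
\caption{Growing a window of tied transactions}
\label{alg:window}
\end{algorithm}

\begin{lemma}[Levels never cross]\label{lem:levels}
At the start and after every round, $g_j=h(j)-h(j+1)\ge0$ for $0<j<m$, and $g_j=0$ for $l<j<r$. Thus $h$ is non-increasing on $M$ and constant on the window.
\end{lemma}

\begin{proof}
At the start $p=0$, the prices are sorted, and no $j$ satisfies $l<j<r$. By \eqref{eq:marginal}, a round lowers $h$ by $\delta$ before the window, by $q\delta$ inside it, and by $0$ after it. So $h(j)-h(j+1)$ drops by $(1-q)\delta$ if $j=l$, drops by $q\delta$ if $j=r$, and is otherwise unchanged. This is the update made to $g$, and the choice of $\delta$ keeps the gaps non-negative. Finally, the window is extended only across a zero gap.
\end{proof}

\subsection{Verifying the Equilibrium}\label{sec:verify}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
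Each round either makes $\rho=0$, or makes $g_l$ or $g_r$ zero and enlarges the window. So there are at most $m$ rounds. Each takes constant time, and the total including the sort is $O(m\log m)$. The weights $\delta$ are non-negative and sum to $1$, so the output $\sigma^*$ is a mixed strategy.

At the end $p=p^{\sigma^*}$, so the value of $t$ against $\sigma^*$ is $e^{\lambda h(t)}$. By Lemma~\ref{lem:levels} the values are non-increasing, so no block has a larger total value than $\{1,\dots,k\}$. Windows only grow, so a block used by $\sigma^*$ differs from $\{1,\dots,k\}$ only by exchanges inside the final window. There all values are equal, again by Lemma~\ref{lem:levels}. Hence every block used by $\sigma^*$ has the largest total value, and \eqref{eq:utility} gives $u(\sigma,\sigma^*)\le u(\sigma^*,\sigma^*)$ for all $\sigma$.
\end{proof}

\begin{example}\label{eg:run}
Take the mempool of \citet[Example 2]{lu2023}, with $k=3$ and $\lambda=1$. After sorting, $\ln v=(1,\frac5{12},0,0,0,-\frac1{12},-3)$, so $12(g_1,\dots,g_6)=(7,5,0,0,1,35)$. The first two rounds have $\delta=0$ and extend the window to $\{3,4,5\}$. Table~\ref{tab:run} shows the other three. The resulting marginals are $(1,\frac34,\frac13,\frac13,\frac13,\frac14,0)$, as in that example.
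\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
window & lottery & $q$ & weight $\delta$ & $12(g_1,\dots,g_6)$ afterwards\\
\hline\hline
$\{3,4,5\}$ & $\tau_{2,5}$ & $1/3$ & $1/4$ & $(7,3,0,0,0,35)$\\\hline
$\{3,4,5,6\}$ & $\tau_{2,6}$ & $1/4$ & $1/3$ & $(7,0,0,0,0,34)$\\\hline
$\{2,3,4,5,6\}$ & $\tau_{1,6}$ & $2/5$ & $5/12$ & $(4,0,0,0,0,32)$\\\hline
\end{tabular}
\caption{The rounds of positive weight in Example~\ref{eg:run}}
\label{tab:run}
\end{table}

\section{Discussions}\label{sec:discuss}

The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Applications and Extensions}

To play $\sigma^*$, a miner picks an entry $(\delta,l,r)$ of the list with probability $\delta$ and draws a block from $\tau_{l,r}$. This takes time $O(m)$. The support of $\sigma^*$ can be much larger than that of systematic sampling, which uses at most $m$ blocks. If this matters, she can arrange the window in a circle and take $k-l$ consecutive transactions from a uniformly random starting point. The marginals \eqref{eq:marginal} and the proof are unchanged, and at most $m(m+1)/2$ blocks are used.

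A single run also solves the game for every smaller latency.

\begin{prop}[Smaller latencies]
Let $0<\theta\le1$. Cut the list of Algorithm~\ref{alg:window} where its total weight reaches $\theta$, reducing the last weight if necessary, and divide all weights by $\theta$. The result is an equilibrium strategy for latency $\theta\lambda$.
\end{prop}

\begin{proof}
Take $p$ and $h$ at the moment of the cut. A shortened round reduces the two end gaps by no more than the full round, so $h$ is still non-increasing and constant on the window of that round. The new strategy has marginals $p/\theta$. At latency $\theta\lambda$, the value of $t$ against it is $v(t)e^{-\lambda p(t)}=e^{\lambda h(t)}$. The second paragraph of the proof of Theorem~\ref{thm:main} now applies.
\end{proof}

\subsection{Base Fee}

\citet{lu2023} interpret their threshold as an endogenous base fee. We never solve for a threshold, but one can be read off at the end: let $w=e^{\lambda h(k)}$ be the final value of transaction $k$.

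\begin{prop}[Marginal probabilities]
The output of Algorithm~\ref{alg:window} satisfies
\[
p^{\sigma^*}(t)=\min\Big\{1,\ \max\Big\{0,\ \frac1\lambda\ln\frac{v(t)}{w}\Big\}\Big\}\qquad\text{for all }t\in M.
\]
\end{prop}

\begin{proof}
We have $\frac1\lambda\ln\frac{v(t)}{w}=p^{\sigma^*}(t)+h(t)-h(k)$. Inside the final window, $h(t)=h(k)$. Before it, $p^{\sigma^*}(t)=1$ and $h(t)\ge h(k)$. After it, $p^{\sigma^*}(t)=0$ and $h(t)\le h(k)$.
\end{proof}

So a transaction of $M$ that bids at most $w$ is never packaged, and one that bids at least $we^{\lambda}$ is in every block. The marginals in Theorem 3.2 of \citet{lu2023} have the same form for some $w$, and they also sum to $k$. Every coordinate is non-increasing in $w$, so the two vectors of marginals coincide.

\section{Conclusion}\label{sec:conclu}

For unit-size transactions and a Poisson number of rival blocks, the existence of a symmetric equilibrium and the $O(m\log m)$ bound both follow from one fact: levels do not cross when probability is added to the best blocks with uniform tie-breaking.

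The argument relies on the discount $e^{-\lambda p}$, under which equal increments of probability preserve ties. Other fee-sharing rules need not have this property, and we claim no simplification of the threshold method for them. We have also not treated transactions of different sizes, which lie outside the main theorem. It would be interesting to find an equally direct construction in either setting.

\begin{thebibliography}{10}

\bibitem[Hoeksma et~al.(2016)]{hoeksma2016}
Ruben Hoeksma, Bodo Manthey, and Marc Uetz. 2016.
Efficient implementation of Carath\'eodory's theorem for the single machine scheduling polytope.
\emph{Discrete Applied Mathematics} 215, 136--145.

\bibitem[Kiekintveld et~al.(2009)]{kiekintveld2009}
Christopher Kiekintveld, Manish Jain, Jason Tsai, James Pita, Fernando Ord\'o\~nez, and Milind Tambe. 2009.
Computing optimal randomized resource allocations for massive security games.
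In \emph{Proceedings of AAMAS 2009}, 689--696.

\bibitem[Lewenberg et~al.(2015)]{lewenberg2015}
Yoad Lewenberg, Yonatan Sompolinsky, and Aviv Zohar. 2015.
Inclusive block chain protocols.
In \emph{Financial Cryptography and Data Security}. Springer, 528--547.

\bibitem[Lu et~al.(2023)]{lu2023}
Yuxuan Lu, Qian Qi, and Xi Chen. 2023.
A framework of transaction packaging in high-throughput blockchains.
arXiv:2301.10944.

\bibitem[Madow(1949)]{madow1949}
William G. Madow. 1949.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics} 20(3), 333--354.

\bibitem[M\"uller and Reiffers-Masson(2026)]{muller2026}
Sebastian M\"uller and Alexandre Reiffers-Masson. 2026.
Game-theoretic analysis of transaction selection in DAG-based distributed ledgers.
arXiv:2605.07387.

\bibitem[Muntz and Coffman(1970)]{muntz1970}
Richard R. Muntz and Edward G. Coffman, Jr. 1970.
Preemptive scheduling of real-time tasks on multiprocessor systems.
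\emph{Journal of the ACM} 17(2), 324--338.

\bibitem[Pardalos and Kovoor(1990)]{pardalos1990}
Panos M. Pardalos and N. Kovoor. 1990.
An algorithm for a singly constrained class of quadratic programs subject to upper and lower bounds.
\emph{Mathematical Programming} 46, 321--328.

\bibitem[Saraf et~al.(2026)]{saraf2026}
Aditya Saraf, Ioannis Kaklamanis, Sarisht Wadhwa, and Fatima Elsheimy. 2026.
Price of censorship: Censorship resistance and throughput under rational concurrent proposers.
arXiv:2607.16995.

\bibitem[Wang and Lu(2015)]{wang2015}
Weiran Wang and Canyi Lu. 2015.
Projection onto the capped simplex.
arXiv:1503.01002.

\end{thebibliography}

\end{document}
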